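\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=black,anchorcolor=black,citecolor=black]{hyperref}

\numberwithin{equation}{section}

\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mydef}{Definition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{mycor}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cO}{\mathcal O}
\newcommand{\cF}{\mathcal F}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Sharp Bounds on the Open-Loop Nash Gap of $N$-Player Stochastic Linear-Quadratic Differential Games with Bounded Control Energy}
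\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider open-loop $N$-player stochastic linear-quadratic (LQ) differential games in which every admissible control has $\mathcal H^2$-norm at most $L$. Under solvability and admissibility hypotheses, Hao and Shi \cite{HaoShi2026} obtained an $\alpha$-Nash equilibrium, where $\alpha$ is $L^2$ times a maximal row sum that measures the asymmetry $\Delta$ of the mixed second derivatives. Without these hypotheses, and without convexity of the costs, we prove that $(\frac12L^2\|\Delta\|+\varepsilon)$-Nash equilibria exist for every $\varepsilon>0$, where $\|\Delta\|$ is the operator norm. This bound is at most half of theirs and contains no factor depending on $N$. When the norm bound is the only constraint, it improves to $\frac12L^2\min\{\mu,\|\Delta\|\}$, where $\mu$ measures the nonconvexity of each cost in the player's own control. Equality occurs for every pair $(\mu,\|\Delta\|)$. For the same constraint we construct exact equilibria, as affine feedbacks of the original state, in two cases. The first is a weighted monotonicity condition, which follows from the Riccati hypothesis of \cite{HaoShi2026}. The second requires convexity in the own control, invertible control weights and uncontrolled, nondegenerate noise, but no monotonicity or smallness. The noise covariance may vanish to first order at isolated times, and this order is optimal.
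\end{abstract}

\section{Introduction}

In a stochastic differential game, several players steer a noisy system and each of them minimizes her own cost. For {\it linear-quadratic} (LQ) games, open-loop Nash equilibria can be represented through coupled nonsymmetric Riccati equations \cite{SunYong2019}. These equations may blow up, and an equilibrium need not exist. One therefore asks how close to equilibrium the players can always come.

If the game has a potential in the sense of Monderer and Shapley \cite{MondererShapley1996}, every minimizer of the potential is an equilibrium. Near-potential games \cite{Candogan2013} and $\alpha$-potential games \cite{GuoLiZhang2025} allow an error $\alpha$ in the defining identity, and a minimizer is then an $\alpha$-Nash equilibrium. Guo, Li and Zhang \cite{GuoLiZhang2025} construct such a function by integrating the linear derivatives of \cite{GuoZhang2025} along rays. They bound $\alpha$ by the largest total asymmetry between one player and all the others. Estimates of this row-sum type have since been obtained in many models \cite{GuoLiZhangBSDE2025,GuoLiZhangJump2025,GuoWangZhang2026,PlankZhang2026}; see also \cite{Rokade2025} for static network games. Two recent papers reduce the error by changing the potential. Hu, Wang, Zhang and Di \cite{HuWangZhangDi2026} rescale the costs and minimize the resulting row sum. Chen and Maheshwari \cite{ChenMaheshwari2026} search numerically for the least $\alpha$ in a parametric class.

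Our starting point is the work of Hao and Shi \cite{HaoShi2026} on LQ games with coupled dynamics and controlled diffusion. For controls of norm at most $L$, they minimize an $\alpha$-potential function through a control problem in dimension $n(N+1)$, where $n$ is the state dimension. This gives an $\alpha$-Nash equilibrium with $\alpha\le L^2\max_i\sum_{j\ne i}\Lambda_{ij}$. Here $\Lambda_{ij}$ bounds the $(i,j)$ block of the operator $\Delta$ formed by the differences of the mixed second derivatives. They assume that the associated Hamilton--Jacobi--Bellman (HJB) or Riccati equation is solvable and that the resulting feedback is admissible. We improve this theorem as follows.

\begin{itemize}
\item First, with no solvability or admissibility hypothesis and no convexity of the costs, we bound the Nash gap by $\frac12L^2\|\Delta\|$, and also by $L^2$ times the largest \emph{average} row sum of a principal submatrix of $(\|\Delta_{ij}\|)$ (Theorem~\ref{thm:gap}). The resulting bound is always at most half of that in \cite{HaoShi2026}, and it can be smaller by a factor of order $N$. The constant $\frac12$ is optimal. In general it cannot be reached by choosing a better $\alpha$-potential function (Example~\ref{ex:sharp}).

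\item Second, suppose that the norm bound is the only constraint, and that each cost has Hessian at least $-\mu I$ in the player's own control, where $\mu\ge0$. Then the gap is at most $\frac12L^2\min\{\mu,\|\Delta\|\}$ (Theorem~\ref{thm:convex}), and this is the exact worst case for every pair $(\mu,\|\Delta\|)$. In particular the gap is zero when $\mu=0$, however large the asymmetry.

\item Third, for the same constraint, we obtain exact equilibria as affine feedbacks of the $n$-dimensional state (Theorem~\ref{thm:exact}). Riccati solvability and admissibility are conclusions of the theorem. It applies under weighted monotonicity, and hence under the Riccati hypothesis of \cite{HaoShi2026}. It also applies without monotonicity if $\mu=0$, the control weights satisfy an invertibility condition, and the noise is uncontrolled and nondegenerate in the controlled directions. We determine the order to which the noise may vanish.
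\end{itemize}

The first result uses a family of potentials indexed by weights on the players. Each member controls one weighted average of the regrets, and a fixed point selects weights for which this average is close to the maximum. Choosing weights by a fixed point goes back to Negishi \cite{Negishi1960}, and we use the noise as a public lottery in the sense of Aumann \cite{Aumann1974}. In the third result, the Riccati system is the $N$-player form of the one in \cite{SunYong2019} with Lagrange multipliers added, and the monotonicity condition is that of Rosen \cite{Rosen1965}. Solvability under this condition extends a one-player theorem of Sun, Li and Yong \cite{SunLiYong2016}. Nondegenerate noise is known to yield solvability of forward-backward systems under boundedness conditions \cite{Delarue2002}. In our setting the unconstrained game may have no equilibrium even with uniformly elliptic noise. The noise serves instead to make the control energy diverge wherever the Riccati system ceases to be solvable. This excludes an analogue of the ``hard case'' of trust-region problems \cite{MoreSorensen1983}.

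All equilibria in this paper are open-loop equilibria, and feedbacks are used only to represent them. The proofs rely on Brouwer's theorem, and we make no claim about computational complexity.

Section 2 fixes the model and recalls the result of \cite{HaoShi2026}. Section 3 proves the bounds on the Nash gap, and Section 4 constructs exact equilibria. Section 5 treats the network game of \cite{GuoLiZhang2025}. Section 6 lists some open questions.

\subsection*{Notation used in this paper}

We write $\mathcal I_N=\{1,\ldots,N\}$ and $\R_+=[0,\infty)$. Euclidean and Frobenius norms are denoted by $|\cdot|$. For a Euclidean space $E$, let $\cH^2(E)$ be the Hilbert space of progressively measurable $E$-valued processes with $\|u\|^2=\E\int_0^T|u_s|^2ds<\infty$, and let $\ip{\cdot}{\cdot}$ be its inner product. Operator norms are also written $\|\cdot\|$. Sums over $h$ run from $1$ to $d_W$. The letter $c$ denotes a positive constant that may change from line to line. Time arguments are often suppressed.

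\section{Preliminaries}

\subsection{The open-loop LQ game}

Let $(\Omega,\cF,\mathbb F,\mathbb P)$ satisfy the usual conditions, and let $W$ be an $\mathbb F$-Brownian motion of dimension $d_W\ge1$. Player $i$ uses a control in $\cH_i:=\cH^2(\R^{k_i})$. Put $k=\sum_ik_i$ and $\cH=\prod_i\cH_i=\cH^2(\R^k)$, and let $E_i\in\R^{k\times k_i}$ be the inclusion of the $i$-th block. We take the initial time to be $0$. For $u\in\cH$, the state $X=X^u$ solves
\begin{equation}\label{eq:state}
dX_s=(AX_s+Bu_s+b)\,ds+\sum_h(C^hX_s+D^hu_s+\sigma^h)\,dW^h_s,\qquad X_0=x\in\R^n,
\end{equation}
and player $i$ minimizes
\begin{equation}\label{eq:cost}
\begin{aligned}
J_i(u)=\frac12\E\bigg[&\int_0^T\big(X^\top Q_iX+u^\top R_iu+2X^\top S_iu+2q_i^\top X+2\rho_i^\top u\big)ds\\
&+X_T^\top G_iX_T+2g_i^\top X_T\bigg]
\end{aligned}
\end{equation}
over
\[
\cU_i:=\{u_i\in\cH_i:\ u_i\in\mathbb A_i\ \ ds\otimes d\mathbb P\text{-a.e.},\ \|u_i\|\le L\}.
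\]
We set $\cU=\prod_i\cU_i$. The following assumption is in force throughout.

\begin{assumption}\label{ass:data}
The coefficients are deterministic and Borel measurable. The functions $A,B,C^h,D^h,Q_i,R_i,S_i$ are bounded, and $b,\sigma^h,q_i,\rho_i$ are square integrable. The matrices $Q_i,R_i,G_i$ are symmetric. Each $\mathbb A_i\subset\R^{k_i}$ is a convex Borel set containing $0$, and $0<L<\infty$.
\end{assumption}

In \cite[Proposition 4.2]{HaoShi2026} the norm bound is a consequence of the action constraints. In \cite[Section 5]{HaoShi2026} and \cite[Section 6]{GuoLiZhang2025} it is the only constraint. Both situations are included here. We call the game {\it energy-constrained} if $\mathbb A_i=\R^{k_i}$ for all $i$.

\begin{mydef}
The regret of player $i$ at $u\in\cU$ and the Nash gap of the game are
\[
\Reg_i(u):=J_i(u)-\inf_{v\in\cU_i}J_i(v,u_{-i}),\qquad \Gap:=\inf_{u\in\cU}\max_{i\in\mathcal I_N}\Reg_i(u).
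\]
A profile $u\in\cU$ is an $\varepsilon$-Nash equilibrium if $\max_i\Reg_i(u)\le\varepsilon$, and a Nash equilibrium if this holds with $\varepsilon=0$. A function on $\cU$ is an $\alpha$-potential function if its increment under every unilateral deviation is within $\alpha$ of the increment of the deviating player's cost.
\end{mydef}

\subsection{Linear derivatives}

For $v\in\cH_i$, let $Y^{i,v}$ solve \eqref{eq:state} with $u=E_iv$ and with $x,b,\sigma^h$ replaced by zero. Then $X^u=X^0+\sum_jY^{j,u_j}$. Expanding \eqref{eq:cost} gives
\begin{equation}\label{eq:derivative}
\begin{aligned}
\frac{\delta J_i}{\delta u_i}(u;v)=\E\bigg[&\int_0^T\Big\{(Q_iX^u+S_iu+q_i)^\top Y^{i,v}+(R_iu+S_i^\top X^u+\rho_i)^\top E_iv\Big\}ds\\
&+(G_iX^u_T+g_i)^\top Y^{i,v}_T\bigg].
\end{aligned}
\end{equation}
By the moment estimates for linear {\it stochastic differential equations} (SDEs), there are $f\in\cH$ and a bounded operator $M=(M_{ij})$ on $\cH$ such that \eqref{eq:derivative} equals $\ip{(Mu+f)_i}{v}$. Each $M_{ii}$ is self-adjoint, and
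\begin{equation}\label{eq:taylor}
J_i(v,u_{-i})-J_i(u)=\ip{(Mu+f)_i}{v-u_i}+\tfrac12\ip{M_{ii}(v-u_i)}{v-u_i}.
\end{equation}
The {\it asymmetry} of the game is the skew-adjoint operator
\[
\Delta:=M-M^*,\qquad \Delta_{ij}=M_{ij}-M_{ji}^*,\qquad \Delta_{ii}=0.
\]

\subsection{The $\alpha$-potential bound}

The function used in \cite{HaoShi2026} is
\[
\Phi(u)=\int_0^1\sum_i\frac{\delta J_i}{\delta u_i}(ru;u_i)\,dr=\ip{f}{u}+\tfrac12\ip{Mu}{u}.
\]
Proposition 4.2 of that paper and its proof give explicit constants $\Lambda_{ij}\ge\|\Delta_{ij}\|$, and show that $\Phi$ is an $\alpha$-potential function with $\alpha\le L^2\max_i\sum_{j\ne i}\Lambda_{ij}$. We shall compare our results with the number
\[
\alpha_0:=L^2\max_i\sum_j\|\Delta_{ij}\|,
\]
which does not exceed their bound.

The function $\Phi$ is the cost of an LQ control problem with state $\mathbf X=(X^u,Y^{1,u_1},\ldots,Y^{N,u_N})$. Suppose that its HJB equation has a classical solution of quadratic growth whose minimizing feedback generates admissible controls. Then \cite[Theorem 4.1]{HaoShi2026} yields an $\alpha$-Nash equilibrium. An affine feedback is obtained there under the following hypothesis, again provided that the resulting control is admissible.
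\begin{itemize}
\item[(R)] The Riccati equation of this control problem has a solution $P^\Phi$ on $[0,T]$ such that $H^\Phi:=\mathcal R+\sum_h(\mathcal D^h)^\top P^\Phi\mathcal D^h\ge\delta I$ for some $\delta>0$.
\end{itemize}
Here $\mathcal R$ is the control weight of $\Phi$, and $\mathcal D^h$ is the coefficient of $u\,dW^h$ in the equation for $\mathbf X$.

\section{Sharp estimates of the Nash gap}

\subsection{Weighted potential functions}

Let $\mathcal W:=\{w\in(0,\infty)^N:\sum_iw_i=1\}$. For $w\in\mathcal W$ we replace the ray $r\mapsto ru$ by the curve $r\mapsto(r^{w_j}u_j)_{j\in\mathcal I_N}$ and define
\begin{equation}\label{eq:Phiw}
\Phi_w(u):=\int_0^1\sum_i\frac{\delta J_i}{\delta u_i}\big((r^{w_j}u_j)_j;\,w_ir^{w_i-1}u_i\big)dr
=\ip{f}{u}+\sum_{i,j}\frac{w_i}{w_i+w_j}\ip{M_{ij}u_j}{u_i}.
\end{equation}
This is again an LQ cost for the state $\mathbf X$, and uniform weights give $\Phi$. Set
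\begin{equation}\label{eq:beta}
\beta:=L^2\min\bigg\{\frac12\|\Delta\|,\ \max_{\emptyset\ne\mathcal J\subset\mathcal I_N}\frac1{|\mathcal J|}\sum_{i,j\in\mathcal J}\|\Delta_{ij}\|\bigg\}.
\end{equation}

\begin{mylem}\label{lem:weighted}
Let $w\in\mathcal W$ and $\eta\ge0$. If $u\in\cU$ satisfies $\Phi_w(u)\le\inf_{\cU}\Phi_w+\eta$, then
\[
\sum_iw_i\Reg_i(u)\le\beta+\eta.
\]
\end{mylem}

\begin{proof}
The terms of $\Phi_w(u)$ that contain $u_i$ are
\[
\ip{f_i}{u_i}+\frac12\ip{M_{ii}u_i}{u_i}+\sum_{j\ne i}\Big\langle\frac{w_iM_{ij}+w_jM_{ji}^*}{w_i+w_j}u_j,\,u_i\Big\rangle.
\]
Those of $J_i(u)$ are the same, with $M_{ij}$ in place of the fraction. Hence, for $v\in\cU$,
\[
J_i(u)-J_i(v_i,u_{-i})=\Phi_w(u)-\Phi_w(v_i,u_{-i})+\sum_j\frac{w_j}{w_i+w_j}\ip{\Delta_{ij}u_j}{u_i-v_i}.
\]
The difference of the two values of $\Phi_w$ is at most $\eta$. Put $\omega_{ij}=w_iw_j/(w_i+w_j)$. Since $\omega$ is symmetric and $\Delta$ is skew-adjoint, $\sum_{i,j}\omega_{ij}\ip{\Delta_{ij}u_j}{u_i}=0$. Multiplying by $w_i$, summing over $i$ and taking the supremum over $v$, we obtain
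\begin{equation}\label{eq:weighted}
\sum_iw_i\Reg_i(u)\le\eta+\sup_{v\in\cU}\Big|\sum_{i,j}\omega_{ij}\ip{\Delta_{ij}u_j}{v_i}\Big|.
\end{equation}

We estimate the last sum in two ways. Let $u^\tau=(e^{-\tau/w_j}u_j)_j$ and define $v^\tau$ likewise. Because $\omega_{ij}=\int_0^\infty e^{-\tau/w_i}e^{-\tau/w_j}d\tau$, the sum equals $\int_0^\infty\ip{\Delta u^\tau}{v^\tau}d\tau$. Its absolute value is at most
\[
\|\Delta\|L^2\int_0^\infty\sum_ie^{-2\tau/w_i}d\tau=\frac12\|\Delta\|L^2.
\]
Next let $\mathcal J_\tau=\{i:w_i>\tau\}$. Because $\omega_{ij}\le\min\{w_i,w_j\}$, the absolute value is also at most
\[
L^2\int_0^\infty\sum_{i,j\in\mathcal J_\tau}\|\Delta_{ij}\|\,d\tau.
\]
Since $\int_0^\infty|\mathcal J_\tau|\,d\tau=1$, the supremum in \eqref{eq:weighted} is at most $\beta$.
\end{proof}

The function $\Phi_w$ need not be convex, so its minimizers may fail to exist or may jump with $w$. We obtain a continuous choice of approximate minimizers by drawing a lottery from the initial part of the Brownian path.

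\begin{mylem}\label{lem:selection}
Let $\mathcal W_0\subset\mathcal W$ be compact and let $\eta>0$. There is a continuous map $\mathcal W_0\ni w\mapsto u^w\in\cU$ such that $\Phi_w(u^w)\le\inf_{\cU}\Phi_w+\eta$ for all $w\in\mathcal W_0$.
\end{mylem}

\begin{proof}
Let $\cU^\circ$ consist of the profiles $u\in\cU$ that vanish on $[0,\delta]$ for some $\delta>0$ and satisfy $\max_i\|u_i\|<L$. It is dense in $\cU$, since $(1-\delta)\mathbf 1_{(\delta,T]}u\to u$ as $\delta\downarrow0$. By \eqref{eq:Phiw}, the functions $w\mapsto\Phi_w(u)$, $u\in\cU$, are equicontinuous on $\mathcal W_0$. Thus $\inf_\cU\Phi_w$ is continuous in $w$, and the sets
\[
O(u)=\{w\in\mathcal W_0:\Phi_w(u)<\inf\nolimits_\cU\Phi_w+\eta/2\},\qquad u\in\cU^\circ,
\]
form an open cover of $\mathcal W_0$. Choose a finite subcover $(O(u^l))_l$ and a continuous partition of unity $(\chi_l)_l$ subordinate to it.

Take $\delta>0$ so small that all $u^l$ vanish on $[0,\delta]$. Let $\xi$ be the standard normal distribution function evaluated at $W^1_\delta/\sqrt\delta$, and define
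\[
\Omega_l(w)=\Big\{\sum_{j<l}\chi_j(w)<\xi\le\sum_{j\le l}\chi_j(w)\Big\},\qquad u^w=\sum_l\mathbf 1_{\Omega_l(w)}u^l.
\]
The events $\Omega_l(w)$ form a partition of $\Omega$. They belong to $\cF_\delta$, are independent of $\cF_0$, and have probabilities $\chi_l(w)$. Hence $u^w$ is progressively measurable and respects the action sets. As $\xi$ has no atoms, $w\mapsto u^w\in\cH$ is continuous by dominated convergence.

For an integrable random variable $Z$,
\begin{equation}\label{eq:mixing}
\sup_w\big|\E[\mathbf 1_{\Omega_l(w)}Z]-\chi_l(w)\E Z\big|\le\E\big|\E[Z\mid\cF_\delta]-\E[Z\mid\cF_0]\big|\longrightarrow0\qquad(\delta\downarrow0),
\end{equation}
by backward martingale convergence and right continuity of $\mathbb F$. By uniqueness for the variational equation, $Y^{i,u^w_i}=\sum_l\mathbf 1_{\Omega_l(w)}Y^{i,u^l_i}$. In view of \eqref{eq:derivative}, each of
\[
\|u^w_i\|^2,\qquad\ip{f_i}{u^w_i},\qquad\ip{M_{ij}u^w_j}{u^w_i}
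\]
therefore has the form $\sum_l\E[\mathbf 1_{\Omega_l(w)}Z_l]$. Here $Z_l$ is integrable and does not depend on $(w,\delta)$, and $\E Z_l$ is the corresponding quantity for $u^l$. By \eqref{eq:mixing}, uniformly in $w$ as $\delta\downarrow0$,
\[
\|u_i^w\|^2\to\sum_l\chi_l(w)\|u^l_i\|^2\le\max_l\|u_i^l\|^2<L^2,\qquad
\Phi_w(u^w)\to\sum_l\chi_l(w)\Phi_w(u^l)\le\inf_\cU\Phi_w+\frac\eta2.
\]
Every sufficiently small $\delta$ thus gives the required map.
\end{proof}

\begin{mythm}\label{thm:gap}
Let Assumption~\ref{ass:data} hold. For every $\varepsilon>0$ there are $w\in\mathcal W$ and $u\in\cU$ such that $\Phi_w(u)\le\inf_\cU\Phi_w+\varepsilon$ and $u$ is a $(\beta+\varepsilon)$-Nash equilibrium. In particular,
\[
\Gap\le\beta\le\tfrac12L^2\|\Delta\|\le\tfrac12\alpha_0.
\]
\end{mythm}

\begin{proof}
Fix $\eta\in(0,1/N)$ and apply Lemma~\ref{lem:selection} to the compact convex set $\mathcal W_0=\{w\in\mathcal W:\min_iw_i\ge\eta\}$. The costs are Lipschitz continuous on $\cU$, so $\varrho(w):=(\Reg_i(u^w))_i\in\R_+^N$ is continuous in $w$. By Brouwer's theorem, some $w\in\mathcal W_0$ equals the Euclidean projection of $w+\varrho(w)$ onto $\mathcal W_0$. This means that $\varrho(w)^\top w'\le\varrho(w)^\top w$ for all $w'\in\mathcal W_0$. Given $i$, take $w'_j=\eta$ for all $j\ne i$. Lemma~\ref{lem:weighted} gives
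\[
(1-N\eta)\Reg_i(u^w)\le\varrho(w)^\top w'\le\sum_jw_j\Reg_j(u^w)\le\beta+\eta.
\]
The first assertion follows by taking $\eta$ small. Finally, $\|\Delta\|$ is at most the spectral norm of the symmetric matrix $(\|\Delta_{ij}\|)$, which is at most its largest row sum.
\end{proof}

\begin{Remark}
To obtain a bound in terms of the coefficients, one may replace $\|\Delta_{ij}\|$ in \eqref{eq:beta} by the constant $\Lambda_{ij}$ of \cite{HaoShi2026}, with $\Lambda_{ii}=0$, and $\|\Delta\|$ by the spectral norm of $(\Lambda_{ij})$. Keeping $\|\Delta\|$ retains cancellations between blocks, which Section~\ref{sec:application} exploits.
\end{Remark}

\subsection{Convexity in the own control}

In finite dimensions, continuous costs that are convex in the own control have an equilibrium on compact convex strategy sets. Here $\cU$ is not compact, and Example~\ref{ex:noise} will show that an equilibrium may fail to exist. The next lemma provides enough compactness for approximate equilibria. For a subspace $V\subset\cH^2(\R)$, let $V^k$ be the set of $u\in\cH$ whose entries lie in $V$.

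\begin{mylem}\label{lem:galerkin}
For every $\eta>0$ there are a finite-dimensional subspace $V\subset\cH^2(\R)$ and a continuous affine map $\bar F:\cH\to\cH$ such that
\[
\bar F(V^k)\subset V^k,\qquad\|\bar F(u)-(Mu+f)\|\le\eta(1+\|u\|)\quad\text{for all }u\in\cH.
\]
\end{mylem}

\begin{proof}
By the stability estimates for linear SDEs, $M$ and $f$ depend continuously in norm on the coefficients, when the bounded ones are measured in $L^\infty$ and the others in $L^2$. We may therefore assume that every coefficient takes finitely many values.

Divide $(0,T]$ into intervals $I_l=(t_{l-1},t_l]$, $1\le l\le l_*$, of length $\tau\le1$. Split each $I_l$ into finitely many Borel cells $\mathfrak c$ on which all coefficients are constant, and write $W^h(\mathfrak c)=\int_{\mathfrak c}dW^h$. Let $\mathcal P_0=\R$. Let $\mathcal P_l$ be spanned by the random variables $\zeta$ and $\zeta W^h(\mathfrak c)$, where $\zeta\in\mathcal P_{l-1}$, $\mathfrak c\subset I_l$ and $1\le h\le d_W$. Define
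\[
V=\operatorname{span}\{\zeta\mathbf 1_{\mathfrak c}:\ \zeta\in\mathcal P_{l-1},\ \mathfrak c\subset I_l,\ 1\le l\le l_*\}.
\]

For $u\in\cH$, put $\bar X_0=x$ and
\[
\bar X_l=\bar X_{l-1}+\E\Big[\int_{I_l}(A\bar X_{l-1}+Bu+b)ds\,\Big|\,\cF_{t_{l-1}}\Big]+\sum_h\int_{I_l}(C^h\bar X_{l-1}+D^hu+\sigma^h)dW^h.
\]
The state equation gives $\sum_l\E\int_{I_l}|X^u_s-X^u_{t_{l-1}}|^2ds\le c\tau(1+\|u\|^2)$. The variables $\int_{I_l}Bu\,ds-\E[\int_{I_l}Bu\,ds\mid\cF_{t_{l-1}}]$ are martingale differences, and their second moments sum to at most $c\tau\|u\|^2$. Thus $e_l=\E|X^u_{t_l}-\bar X_l|^2$ satisfies
\[
e_l\le c\tau(1+\|u\|^2)+c\tau\sum_{j<l}e_j,
\]
and the discrete Gronwall inequality gives $e_l\le c\tau(1+\|u\|^2)$. Consequently, the step process equal to $\bar X_{l-1}$ on $I_l$ approximates $X^u$ in $\cH^2$, and $\bar X_{l_*}$ approximates $X^u_T$ in $L^2$, both within $c\sqrt\tau(1+\|u\|)$. The same scheme applied to $Y^{i,v}$ gives variables $\bar Y_l$ with error at most $c\sqrt\tau\|v\|$. Define $\ip{\bar F_i(u)}{v}$ by inserting these approximations in \eqref{eq:derivative}. The required norm estimate holds for small $\tau$.

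Now let $u\in V^k$. By induction, the entries of $\bar X_l$ lie in $\mathcal P_l$. Let the entries of $v\in\cH_i$ be orthogonal to $V$, so that $\int_{\mathfrak c}\E[\zeta v_s]ds=0$ for $\zeta\in\mathcal P_{l-1}$ and $\mathfrak c\subset I_l$. If the entries of $\bar Y_{l-1}$ are orthogonal to $\mathcal P_{l-1}$, then for such $\zeta$ and $\mathfrak c$,
\begin{align*}
\E[\zeta\bar Y_l]&=\E[\zeta\bar Y_{l-1}]+\int_{I_l}\E\big[\zeta(A\bar Y_{l-1}+BE_iv)\big]ds=0,\\
\E[\zeta W^h(\mathfrak c)\bar Y_l]&=\int_{\mathfrak c}\E\big[\zeta(C^h\bar Y_{l-1}+D^hE_iv)\big]ds=0.
\end{align*}
As $\bar Y_0=0$, the entries of $\bar Y_l$ are orthogonal to $\mathcal P_l$ for all $l$. Every term in the definition of $\ip{\bar F_i(u)}{v}$ therefore vanishes. Hence $\bar F(u)\in V^k$.
\end{proof}

\begin{mythm}\label{thm:convex}
Let Assumption~\ref{ass:data} hold and let the game be energy-constrained. If $\mu\ge0$ and $M_{ii}\ge-\mu I$ for all $i$, then
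\[
\Gap\le\min\{\tfrac12\mu L^2,\beta\}\le\tfrac12L^2\min\{\mu,\|\Delta\|\}.
\]
In particular, if each $J_i$ is convex in $u_i$, there is an $\varepsilon$-Nash equilibrium for every $\varepsilon>0$.
\end{mythm}

\begin{proof}
By Theorem~\ref{thm:gap}, it suffices to prove $\Gap\le\mu L^2/2$. Adding $\frac\mu2\|u_i\|^2$ to $J_i$ gives a game of the same form and changes each regret by at most $\mu L^2/2$. So we may assume $\mu=0$.

Take $V$ and $\bar F$ from Lemma~\ref{lem:galerkin}. The metric projection $\Pi$ of $\cH$ onto $\cU$ multiplies each block by a scalar, and hence preserves $V^k$. By Brouwer's theorem, $u\mapsto\Pi(u-\bar F(u))$ has a fixed point $u\in\cU\cap V^k$. Then $\ip{\bar F_i(u)}{v-u_i}\ge0$ for every $v\in\cU_i$. By \eqref{eq:taylor} and $M_{ii}\ge0$,
\[
\Reg_i(u)\le2L\eta(1+L\sqrt N).
\]
Since $\eta$ is arbitrary, $\Gap=0$.
\end{proof}

The first example below shows that both theorems are sharp. The second shows that the minimizer of $\Phi$ itself, and not only the estimate for it, can be worse than $\beta$ by a factor of order $N$.

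\begin{example}\label{ex:sharp}
Let $N=2$, $k_i=1$ and $a,\mu\ge0$. Consider the energy-constrained game
\[
J_1(u)=a\ip{u_1}{u_2}-\tfrac\mu2\|u_1\|^2,\qquad J_2(u)=-a\ip{u_1}{u_2}-\tfrac\mu2\|u_2\|^2.
\]
Here $M_{ii}=-\mu I$, $\|\Delta\|=2a$ and $\alpha_0=2aL^2$. Player $i$'s least cost against $u_j$ is $-aL\|u_j\|-\mu L^2/2$. Hence
\[
\Reg_1(u)+\Reg_2(u)=\sum_{i=1}^2\Big(aL\|u_i\|+\frac\mu2\big(L^2-\|u_i\|^2\big)\Big).
\]
Each summand is concave in $\|u_i\|\in[0,L]$, so it is at least $\min\{\mu L^2/2,aL^2\}$. Together with Theorem~\ref{thm:convex}, this gives
\[
\Gap=\tfrac12L^2\min\{\mu,\|\Delta\|\}.
\]
For $\mu\ge2a$, all inequalities in Theorem~\ref{thm:gap} are equalities. This remains true for $\mathbb A_i=[-1,1]$ and $T=L=1$, by the same calculation at each $(s,\omega)$. Adding players with zero costs gives examples for every $N\ge2$.

Finally, fix $e$ with $\|e\|=L$. Along the cycle $(e,e)\to(-e,e)\to(-e,-e)\to(e,-e)\to(e,e)$, each step lowers the deviating player's cost by $2aL^2$. The increments of any function sum to zero along a cycle. Thus every $\alpha$-potential function of this game has $\alpha\ge2aL^2=2\beta$.
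\end{example}

\begin{example}\label{ex:star}
Let $T=L=1$, $\mathbb A_i=[-1,1]$, and
\[
J_1(u)=\E\int_0^1u_1\sum_{j\ge2}\big(u_j-\tfrac34\big)ds,\qquad J_j(u)=-\E\int_0^1u_j\,ds\quad(j\ge2).
\]
Then $\Phi(u)=\E\int_0^1\sum_{j\ge2}(\frac12u_1u_j-\frac34u_1-u_j)ds$. The integrand is strictly decreasing in each variable on $[-1,1]^N$, so the only minimizer is $u\equiv(1,\ldots,1)$. At this profile $\Reg_1=(N-1)/2$. The matrix $(\|\Delta_{ij}\|)$ is the adjacency matrix of a star. Hence $\alpha_0=N-1$, whereas $\beta<2$ for every $N$.
\end{example}

\section{Exact open-loop Nash equilibria}

In this section the game is energy-constrained.

\subsection{A Riccati system with multipliers}

Let $\lambda\in\R_+^N$. Given matrices $P_i\in\R^{n\times n}$, not necessarily symmetric, and vectors $p_i\in\R^n$, let $H\in\R^{k\times k}$, $\Theta\in\R^{k\times n}$ and $\vartheta\in\R^k$ have the block rows
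\begin{align*}
H_i&=E_i^\top\Big(R_i+\lambda_iI+\sum_h(D^h)^\top P_iD^h\Big),\\
\Theta_i&=E_i^\top\Big(S_i^\top+B^\top P_i+\sum_h(D^h)^\top P_iC^h\Big),\\
\vartheta_i&=E_i^\top\Big(\rho_i+B^\top p_i+\sum_h(D^h)^\top P_i\sigma^h\Big).
\end{align*}
Set
\[
\Xi_i=S_i+P_iB+\sum_h(C^h)^\top P_iD^h,\qquad K=-H^{-1}\Theta,\qquad m=-H^{-1}\vartheta,
\]
and consider, for $i\in\mathcal I_N$,
\begin{align}
&\dot P_i+A^\top P_i+P_iA+\sum_h(C^h)^\top P_iC^h+Q_i+\Xi_iK=0,&&P_i(T)=G_i,\label{eq:P}\\
&\dot p_i+A^\top p_i+P_ib+\sum_h(C^h)^\top P_i\sigma^h+q_i+\Xi_im=0,&&p_i(T)=g_i.\label{eq:p}
\end{align}
Let $\cO$ be the set of $\lambda\in\R_+^N$ for which \eqref{eq:P} has an absolutely continuous solution $P=(P_i)_i$ on $[0,T]$ with $H^{-1}\in L^\infty$. This solution is unique, because the equation is Lipschitz in $P$ near it, uniformly in time. For $\lambda\in\cO$, the linear system \eqref{eq:p} has a unique solution, and $K\in L^\infty$, $m\in L^2$. Hence the feedback
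\begin{equation}\label{eq:feedback}
u^\lambda_s=K_sX^{u^\lambda}_s+m_s
\end{equation}
defines a control $u^\lambda\in\cH$.

We work under either of the following assumptions.

\begin{assumption}\label{ass:monotone}
There are $\pi_1,\ldots,\pi_N>0$ and $\delta>0$ such that $\sum_i\pi_i\ip{(Mu)_i}{u_i}\ge\delta\|u\|^2$ for all $u\in\cH$.
\end{assumption}

\begin{assumption}\label{ass:noise}
\leavevmode
\begin{itemize}
\item[(a)] Each $J_i$ is convex in $u_i$, that is, $M_{ii}\ge0$.
\item[(b)] $D^h=0$ for all $h$. For every $\lambda\in\R_+^N$, the matrix $H$ with block rows $E_i^\top(R_i+\lambda_iI)$ has an essentially bounded inverse.
\item[(c)] There is a measurable $\kappa:[0,T]\to[0,1]$ such that, for a.e.\ $s$ and all $y\in\R^n$,
\[
\sum_h(C^h_sy+\sigma^h_s)(C^h_sy+\sigma^h_s)^\top\ge\kappa(s)B_sB_s^\top,
\]
and $\liminf_{s\downarrow r}\kappa(s)/(s-r)>0$ for every $r\in[0,T)$.
\end{itemize}
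\end{assumption}

Condition (a) holds if the quadratic parts of the running and terminal costs are nonnegative. The invertibility in (b) holds if the matrix with block rows $E_i^\top R_i$ has a uniformly positive definite symmetric part. Condition (c) holds if the diffusion is uniformly elliptic. None of these conditions limits the horizon or the size of the interactions through the state.

The {\it homogeneous game} is obtained by setting $b,\sigma^h,q_i,\rho_i,g_i$ to zero. It has the same $M$, $P$ and $K$, and it has $m=0$. Let $X^{r,\xi}$ be its state under the feedback $K$, started from $\xi\in\R^n$ at time $r$. Define the symmetric matrix $\Gamma(r)\ge0$ by
\[
\xi^\top\Gamma(r)\xi=\E\int_r^T|K_sX_s^{r,\xi}|^2ds.
\]

\begin{mylem}\label{lem:identity}
Let $\lambda\in\cO$, $u\in\cH$ and $v=u-KX^u-m$. For every $\varphi\in\cH_i$,
\begin{equation}\label{eq:identity}
\ip{(Mu+f)_i+\lambda_iu_i}{\varphi}=\E\int_0^T\big((Y^{i,\varphi})^\top\Xi_i+\varphi^\top H_i\big)v\,ds.
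\end{equation}
In particular,
\begin{equation}\label{eq:stationary}
(Mu^\lambda+f)_i=-\lambda_iu^\lambda_i.
\end{equation}
Moreover, with a constant $c$ independent of $\lambda$, $r$ and $\xi$,
\begin{equation}\label{eq:Pbound}
|P_i(r)\xi|^2\le c\big(|\xi|^2+\xi^\top\Gamma(r)\xi\big).
\end{equation}
\end{mylem}

\begin{proof}
Write $X=X^u$ and $Y=Y^{i,\varphi}$. Apply It\^o's formula to $Y^\top(P_iX+p_i)$ to eliminate the terminal term in \eqref{eq:derivative}. The left-hand side of \eqref{eq:identity} becomes $\E\int_0^T(Y^\top a_1+\varphi^\top a_2)ds$, where
\begin{align*}
a_1={}&\Big(\dot P_i+A^\top P_i+P_iA+\sum_h(C^h)^\top P_iC^h+Q_i\Big)X+\Xi_iu\\
&+\dot p_i+A^\top p_i+P_ib+\sum_h(C^h)^\top P_i\sigma^h+q_i,\\
a_2={}&\Theta_iX+H_iu+\vartheta_i.
\end{align*}
Equations \eqref{eq:P}--\eqref{eq:p} give $a_1=\Xi_iv$, and the definitions of $K$ and $m$ give $a_2=H_iv$. This proves \eqref{eq:identity}, and $v=0$ gives \eqref{eq:stationary}.

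Now let $dZ=AZ\,ds+\sum_hC^hZ\,dW^h$ with $Z_r=\zeta\in\R^n$. It\^o's formula and \eqref{eq:P} yield
\[
\zeta^\top P_i(r)\xi=\E\Big[Z_T^\top G_iX_T^{r,\xi}+\int_r^TZ^\top(Q_i+S_iK)X^{r,\xi}ds\Big].
\]
Regarding $KX^{r,\xi}$ as a control in the homogeneous state equation, we have
\[
\sup_{s\in[r,T]}\E|X_s^{r,\xi}|^2\le c\big(|\xi|^2+\xi^\top\Gamma(r)\xi\big),\qquad\sup_{s\in[r,T]}\E|Z_s|^2\le c|\zeta|^2,
\]
with $c$ independent of $K$. The Cauchy--Schwarz inequality gives \eqref{eq:Pbound}.
\end{proof}

\subsection{Solvability of the Riccati system}

\begin{mylem}\label{lem:open}
The set $\cO$ is relatively open in $\R_+^N$ and contains $(\ell,\ldots,\ell)$ for all large $\ell$. The map $\lambda\mapsto u^\lambda$ is continuous from $\cO$ to $\cH$.
\end{mylem}

\begin{proof}
Let $\lambda\in\cO$ with solution $P$. If $|P'-P(s)|+|\lambda'-\lambda|$ is small, then $H(s,P',\lambda')$ has a bounded inverse, uniformly for a.e.\ $s$. In this tube, \eqref{eq:P} is Lipschitz in $(P',\lambda')$. By Gronwall's inequality, the solution for $\lambda'$ near $\lambda$ stays in the tube on $[0,T]$ and tends uniformly to $P$ as $\lambda'\to\lambda$. It follows that $K\in L^\infty$ and $m\in L^2$ depend continuously on $\lambda$, and so does $u^\lambda$.

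Let $P^\infty$ solve the linear system obtained from \eqref{eq:P} by deleting $\Xi_iK$. For $\lambda=(\ell,\ldots,\ell)$ with $\ell$ large, $H^{-1}$ and $\Xi_iK$ are $O(1/\ell)$ uniformly in the tube $|P-P^\infty(s)|\le1$. Gronwall's inequality again keeps the solution in this tube on $[0,T]$.
\end{proof}

\begin{mylem}\label{lem:monotone}
Under Assumption~\ref{ass:monotone}, $\cO=\R_+^N$.
\end{mylem}

\begin{proof}
We first bound $P$ and $H^{-1}$ uniformly over $\lambda\in\cO$. For the homogeneous game started from $(r,\xi)$, the linear derivatives have the form $M^ru+f^{r,\xi}$. Here $M^r$ is the compression of $M$ to controls vanishing before $r$, and $\|f^{r,\xi}\|\le c|\xi|$. Apply \eqref{eq:stationary} to this game, with $u=KX^{r,\xi}$ extended by zero to $[0,r)$. Then
\[
\delta\|u\|^2\le\sum_i\pi_i\ip{(Mu)_i+\lambda_iu_i}{u_i}=-\sum_i\pi_i\ip{f_i^{r,\xi}}{u_i}\le c|\xi|\,\|u\|.
\]
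Thus $\Gamma\le cI$, and \eqref{eq:Pbound} bounds $P$ independently of $\lambda$.

Next, in the homogeneous game with $x=0$, take $u=KX^u+a\mathbf 1_{[r,r+\tau]}$ with $a\in\R^k$. The processes $u$, $X^u$ and $Y^{i,u_i}$ vanish before $r$. On $[r,r+\tau]$, the second moments of $X^u$ and $Y^{i,u_i}$ are $O(\tau)$. In particular, $\|u\|^2\ge\tau|a|^2-O(\tau^{3/2})$. Using \eqref{eq:identity} with $\varphi=\pi_iu_i$ and summing over $i$, we get
\[
\delta\tau|a|^2\le\int_r^{r+\tau}\sum_i\pi_ia_i^\top H_i(s)a\,ds+O(\tau^{3/2}).
\]
At every Lebesgue point $r$ of $H$, this gives $\sum_i\pi_ia_i^\top H_i(r)a\ge\delta|a|^2$ for all $a$. Hence $\|H^{-1}\|\le\delta^{-1}\max_i\pi_i$ a.e.

If $\lambda^j\in\cO$ and $\lambda^j\to\lambda$, the corresponding solutions of \eqref{eq:P} are therefore uniformly bounded and uniformly Lipschitz. A subsequence converges uniformly, and along it $H$ and $H^{-1}$ converge in $L^\infty$. The limit solves \eqref{eq:P} for $\lambda$, so $\cO$ is closed. By Lemma~\ref{lem:open} and connectedness, $\cO=\R^N_+$.
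\end{proof}

Without monotonicity, $\cO$ may be a proper subset of $\R_+^N$. The next lemma shows that the energy of $u^\lambda$ then diverges at its relative boundary.

\begin{mylem}\label{lem:proper}
Let Assumption~\ref{ass:noise} hold. If $\lambda^j\in\cO$, $\lambda^j\to\lambda$ and $\sup_j\|u^{\lambda^j}\|<\infty$, then $\lambda\in\cO$.
\end{mylem}

\begin{proof}
Write $|PB|^2=\sum_i|P_iB|^2$. We first prove that, for every $\lambda\in\cO$,
\begin{equation}\label{eq:energy}
\int_0^T\kappa|PB|^2ds\le c\big(1+\|u^\lambda\|^2\big),
\end{equation}
with $c$ independent of $\lambda$. For $\eta>0$, let
\[
V(r,y)=\E\Big[\int_r^T|KX+m|^2ds+\eta|X_T|^2\Big],
\]
where $X$ solves \eqref{eq:state} under the feedback \eqref{eq:feedback} with $X_r=y$. Then $V(r,y)=y^\top\Gamma^\eta(r)y+2\gamma(r)^\top y+\gamma_0(r)$ with absolutely continuous coefficients. For a.e.\ $r$ and all $y$, it satisfies the backward Kolmogorov equation
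\[
\partial_rV+(\partial_yV)^\top\big((A+BK)y+Bm+b\big)+\sum_h(C^hy+\sigma^h)^\top\Gamma^\eta(C^hy+\sigma^h)+|Ky+m|^2=0.
\]
We have $\xi^\top\Gamma^\eta(r)\xi=\xi^\top\Gamma(r)\xi+\eta\E|X_T^{r,\xi}|^2$. The mean of $X^{r,\xi}$ solves a linear ordinary differential equation, so it does not vanish when $\xi\ne0$. Hence $\Gamma^\eta\ge\Gamma$ and $\Gamma^\eta>0$ on $[0,T]$. The minimizer $y^*(r)=-\Gamma^\eta(r)^{-1}\gamma(r)$ of $V(r,\cdot)$ is thus absolutely continuous. Since $\partial_yV$ vanishes there, Assumption~\ref{ass:noise}(c) gives
\[
\frac d{dr}V(r,y^*(r))=\partial_rV(r,y^*(r))\le-\kappa(r)\tr\big(B_r^\top\Gamma(r)B_r\big)\qquad\text{a.e.}
\]
As $V(T,y^*(T))=0$, integration yields
\[
\int_0^T\kappa\tr(B^\top\Gamma B)\,dr\le V(0,y^*(0))\le V(0,x)=\|u^\lambda\|^2+\eta\E|X^{u^\lambda}_T|^2.
\]
Letting $\eta\downarrow0$ and applying \eqref{eq:Pbound} to the columns of $B_r$ proves \eqref{eq:energy}.

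Now let $\lambda$ be the limit in the statement, and suppose that $\lambda\notin\cO$. By Assumption~\ref{ass:noise}(b), system \eqref{eq:P} for $\lambda$ is quadratic in $P$ with bounded coefficients. Its maximal solution is therefore defined on $(r,T]$ for some $r\in[0,T)$, and $z:=1+|P|\to\infty$ as $s\downarrow r$. By continuous dependence on parameters, the solutions for $\lambda^j$ converge to $P$ locally uniformly on $(r,T]$. Fatou's lemma and \eqref{eq:energy} give $\int_r^T\kappa|PB|^2ds<\infty$.

Since $D^h=0$, we have $|K|\le cz$ and $|\Xi_i|\le c(1+|PB|)$. Hence
\begin{equation}\label{eq:growth}
|\dot z|\le c(1+|PB|)z\le cz^2.
\end{equation}
In particular $1/z$ is Lipschitz and tends to $0$ at $r$, so
\begin{equation}\label{eq:lower}
\log z(s)\ge\log\frac1{s-r}-c.
\end{equation}
Choose $s_1>r$ such that $\kappa(s)/(s-r)$ is bounded away from zero on $(r,s_1]$. For $s\in(r,s_1)$, the first inequality in \eqref{eq:growth} and the Cauchy--Schwarz inequality give
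\[
\log z(s)\le c+c\Big(\int_r^T\kappa|PB|^2dt\Big)^{1/2}\Big(\int_s^{s_1}\frac{dt}{\kappa(t)}\Big)^{1/2}\le c+c\Big(\log\frac{s_1-r}{s-r}\Big)^{1/2}.
\]
This contradicts \eqref{eq:lower} as $s\downarrow r$.
\end{proof}

\subsection{Existence of an exact equilibrium}

\begin{mythm}\label{thm:exact}
Let Assumption~\ref{ass:data} hold, let the game be energy-constrained, and suppose that Assumption~\ref{ass:monotone} or Assumption~\ref{ass:noise} holds. For every $x\in\R^n$ and $L>0$ there is $\lambda\in\cO$ such that
\begin{equation}\label{eq:slack}
\|u_i^\lambda\|\le L,\qquad\lambda_i\big(L-\|u_i^\lambda\|\big)=0,\qquad i\in\mathcal I_N.
\end{equation}
The control $u^\lambda$ generated by the affine state feedback \eqref{eq:feedback} is an open-loop Nash equilibrium. Under Assumption~\ref{ass:monotone} it is the only one.
\end{mythm}

\begin{proof}
By Lemma~\ref{lem:open}, choose $\ell>2\sqrt N\|M\|+\|f\|/L$ with $\bar\lambda:=(\ell,\ldots,\ell)\in\cO$. On $\cO$, put $z(\lambda)=\max_i\|u_i^\lambda\|$. Let
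\[
\mathcal C=[0,\ell]^N,\qquad\mathcal K=\{\lambda\in\mathcal C\cap\cO:z(\lambda)\le2L\}.
\]
The set $\mathcal K$ is closed, by Lemma~\ref{lem:open} together with Lemma~\ref{lem:monotone} or Lemma~\ref{lem:proper}. By \eqref{eq:stationary}, $\|u^{\bar\lambda}\|\le\|f\|/(\ell-\|M\|)<L$, so $\bar\lambda\in\mathcal K$. Define $\psi:\mathcal C\to\R^N$ by
\[
\psi_i(\lambda)=\begin{cases}\min\big\{L,\ \|u_i^\lambda\|-L+2(z(\lambda)-L)^+\big\},&\lambda\in\cO,\\ L,&\lambda\notin\cO.\end{cases}
\]
Each $\psi_i$ is continuous on $\mathcal C\cap\cO$ and equals $L$ on $\mathcal C\setminus\mathcal K$. These two relatively open sets cover $\mathcal C$, so $\psi$ is continuous. By Brouwer's theorem, some $\lambda\in\mathcal C$ equals the projection of $\lambda+\psi(\lambda)$ onto $\mathcal C$. For this $\lambda$,
\begin{equation}\label{eq:signs}
\psi_i(\lambda)>0\ \Longrightarrow\ \lambda_i=\ell,\qquad\psi_i(\lambda)<0\ \Longrightarrow\ \lambda_i=0.
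\end{equation}

If $\lambda\notin\mathcal K$, then \eqref{eq:signs} gives $\lambda=\bar\lambda\in\mathcal K$, a contradiction. So $\lambda\in\mathcal K$. Suppose that $z(\lambda)>L$, and choose $i$ with $\|u_i^\lambda\|=z(\lambda)$. Then $\psi_i(\lambda)>0$ and $\lambda_i=\ell$, and \eqref{eq:stationary} gives
\[
\ell L<\|(Mu^\lambda+f)_i\|\le2L\sqrt N\|M\|+\|f\|,
\]
contrary to the choice of $\ell$. Hence $z(\lambda)\le L$ and $\psi_i(\lambda)=\|u_i^\lambda\|-L$ for all $i$. Now \eqref{eq:slack} follows from \eqref{eq:signs}.

Either assumption implies $M_{ii}\ge0$. For $v\in\cU_i$, equations \eqref{eq:taylor}, \eqref{eq:stationary} and \eqref{eq:slack} give
\[
J_i(v,u^\lambda_{-i})-J_i(u^\lambda)\ge\lambda_i\ip{u_i^\lambda}{u_i^\lambda-v}\ge\lambda_i\|u_i^\lambda\|\big(\|u_i^\lambda\|-L\big)=0.
\]
Thus $u^\lambda$ is a Nash equilibrium.

Finally, any two equilibria $u,u'$ satisfy $\ip{(Mu+f)_i}{u_i'-u_i}\ge0$ and $\ip{(Mu'+f)_i}{u_i-u_i'}\ge0$. Adding these with weights $\pi_i$ gives $\delta\|u-u'\|^2\le0$ under Assumption~\ref{ass:monotone}.
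\end{proof}

\begin{mycor}\label{cor:R}
Hypothesis {\rm(R)} implies Assumption~\ref{ass:monotone} with $\pi_i=1$. Hence, under {\rm(R)}, the energy-constrained game has a unique Nash equilibrium for every $L>0$, and it has the form \eqref{eq:feedback}.
\end{mycor}

\begin{proof}
The quadratic part $\frac12\ip{Mu}{u}$ of $\Phi$ is the cost of the homogeneous extended problem started from $\mathbf X_0=0$. Let $K^\Phi\in L^\infty$ be the feedback gain associated with $P^\Phi$. Applying It\^o's formula to $\mathbf X^\top P^\Phi\mathbf X$ and completing the square, we obtain
\[
\tfrac12\ip{Mu}{u}=\E\int_0^Tv^\top H^\Phi v\,ds\ge\delta\|v\|^2,\qquad v=u-K^\Phi\mathbf X.
\]
The process $\mathbf X$ solves a linear SDE with bounded coefficients, input $v$ and zero initial value. Therefore $\|u\|\le\|v\|+\|K^\Phi\mathbf X\|\le c\|v\|$, which proves the claim.
\end{proof}

\begin{Remark}
Under Assumption~\ref{ass:monotone}, existence and uniqueness of an equilibrium also follow from Stampacchia's theorem \cite[Chapter II]{KinderlehrerStampacchia1980}, even with closed convex action sets. In that case the additional content of Theorem~\ref{thm:exact} is the solvability of \eqref{eq:P} with controlled diffusion and the feedback representation. That argument does not apply under Assumption~\ref{ass:noise}.
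\end{Remark}

None of the three parts of Assumption~\ref{ass:noise} can be dropped. Example~\ref{ex:sharp}, with $a>0$ and $\mu>0$, shows that nonconvex games can have a positive gap. Examples~\ref{ex:noise} and~\ref{ex:diffusion} treat (c) and (b), and Example~\ref{ex:nonconvex} treats (a) with (b) and (c) in force.

\begin{example}\label{ex:noise}
Let $N=2$, $T=2$, $n=d_W=3$ and $x=0$, and let $\mathbb F$ be the augmented filtration of $W$. Put $\varsigma(s)=|s-1|^{a/2}$ with $a\ge0$. Let $\nu=-2$ on $[0,1)$ and $\nu=1$ on $[1,2]$. Consider
\[
dX^1=u_1ds+\varsigma\,dW^1,\qquad dX^2=\nu u_1ds+\varsigma\,dW^2,\qquad dX^3=u_2ds+\varsigma\,dW^3,
\]
\[
J_1(u)=\tfrac12\|u_1\|^2-2\E[X^1_TX^3_T],\qquad J_2(u)=\tfrac12\|u_2\|^2-2\E[X^2_TX^3_T].
\]
Here $M_{ii}=I$, and (a) and (b) hold. If $a\le1$, then (c) holds with $\kappa=\varsigma^2/5$, so an equilibrium exists for every $L$. We show that for $a>1$ there is none when $L$ is large.

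At an equilibrium, each control is the projection of the unconstrained best response onto the ball. Thus
\[
u_{1,s}=2d_1\E[X_T^3\mid\cF_s],\qquad u_{2,s}=2d_2\E[X_T^2\mid\cF_s],
\]
where $d_i\in(0,1]$, and $d_i=1$ if $\|u_i\|<L$. Taking means gives $\E X_T^2=-2d_1\E X_T^3$ and $\E X_T^3=4d_2\E X_T^2$, so both means vanish. Write $X_T^j=\int_0^2(Z^j_r)^\top dW_r$ for $j=2,3$, and let $e_j$ be the coordinate vectors of $\R^3$. The stochastic Fubini theorem gives
\[
Z^2_r=\varsigma(r)e_2+2d_1\Big(\int_r^2\nu\,ds\Big)Z^3_r,\qquad Z^3_r=\varsigma(r)e_3+2d_2(2-r)Z^2_r.
\]
With $\theta=4d_1d_2$ and $\phi(r)=(2-r)\int_r^2\nu\,ds$, it follows that
\[
(1-\theta\phi(r))Z_r^3=\varsigma(r)\big(e_3+2d_2(2-r)e_2\big).
\]
We have $\phi(r)=(2-r)(2r-1)$ on $[0,1]$ and $\phi(r)=(2-r)^2$ on $[1,2]$. In particular, $1-\phi(r)\ge|r-1|$ on $[0,2]$.

If $\theta>1$, then $1-\theta\phi$ has a simple zero at $2-\theta^{-1/2}\in(1,2)$, where $\varsigma>0$. This contradicts the square integrability of $Z^3$. Hence $\theta\le1$, and $1-\theta\phi\ge\min\{1,1-\phi\}\ge|r-1|$. So $|Z_r^2|+|Z_r^3|\le c|r-1|^{a/2-1}$, which is square integrable when $a>1$. Thus $\|u_i\|\le c_a$ with $c_a$ depending only on $a$. For $L>c_a$ this forces $d_1=d_2=1$ and $\theta=4$, a contradiction.

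The argument for $\theta>1$ also shows that the game without constraints has no equilibrium for any $a\ge0$. By Lemma~\ref{lem:monotone} and \eqref{eq:stationary} with $\lambda=0$, Assumption~\ref{ass:monotone} fails, and so does {\rm(R)}. For $a\le1$, Theorem~\ref{thm:exact} therefore gives exact equilibria in a game to which the Riccati construction of \cite{HaoShi2026} does not apply.
\end{example}

\begin{example}\label{ex:diffusion}
Let $N=2$ and $T=1$. For $\{i,j\}=\{1,2\}$, put
\[
J_i(u)=\E\int_0^1\Big(\frac12u_i^2-u_i\big(\sqrt{1+s}\,u_j+1-s\big)\Big)ds.
\]
At an equilibrium, $(1+\lambda_i)u_i=\sqrt{1+s}\,u_j+1-s$, where $\lambda_i\ge0$, and $\lambda_i=0$ if $\|u_i\|<L$. With $\theta=(1+\lambda_1)(1+\lambda_2)$, this gives
\[
(\theta-1-s)u_i=(1-s)\big(1+\lambda_j+\sqrt{1+s}\big).
\]
If $\theta<2$, then $u_i$ is not square integrable. If $\theta\ge2$, then $|u_i|\le(\theta+2)/(\theta-1)\le4$, which for $L>4$ forces $\theta=1$. So there is no equilibrium for $L>4$.

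Taking $B=D^h=0$, this game satisfies all of Assumption~\ref{ass:noise} except the invertibility in (b). By the It\^o isometry, the same costs arise from
\[
dX^i=u_i\,dW^1,\qquad dX^{i+2}=\big(\sqrt{1+s}\,u_j+1-s\big)dW^1,\qquad X_0=0,
\]
with $J_i=\frac12\|u_i\|^2-\E[X_T^iX_T^{i+2}]$. In this form the game satisfies all of Assumption~\ref{ass:noise} except $D^h=0$.
\end{example}

By Theorem~\ref{thm:convex}, $\Gap=0$ in the last two examples. The infimum defining $\Gap$ therefore need not be attained.

\begin{example}\label{ex:nonconvex}
Let $N=2$, $T=L=1$, $x=0$ and $dX^i=u_i\,ds+\varsigma\,dW^i$ with a constant $\varsigma>0$. Put
\[
J_1(u)=\tfrac12\|u_1\|^2+\E\big[X_T^1X_T^2-\tfrac32(X_T^1)^2\big],\qquad
J_2(u)=\tfrac12\|u_2\|^2-\E\big[X_T^1X_T^2+\tfrac32(X_T^2)^2\big].
\]
Conditions (b) and (c) hold. Let $\cF_0$ be trivial, and suppose that $u$ is an equilibrium for which $\mathbb F$ is the augmented filtration of $W$. The operator $M_{ii}v=v-3\E[\int_0^1v\,dt\mid\cF_\cdot]$ has the eigenvalue $-2$, with the constant eigenfunction $1$. A global minimizer of a quadratic functional on a ball has a multiplier $\lambda_i\ge0$ with $M_{ii}+\lambda_iI\ge0$, as in the trust-region problem \cite{MoreSorensen1983}. Hence $a_i:=1+\lambda_i\ge3$, $\|u_i\|=1$, and
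\[
a_1u_{1,s}=\E[3X_T^1-X_T^2\mid\cF_s],\qquad a_2u_{2,s}=\E[X_T^1+3X_T^2\mid\cF_s].
\]
Write $u_s=\bar u+\int_0^sZ_r\,dW_r$ and $\mathsf G=\left(\begin{smallmatrix}3&-1\\1&3\end{smallmatrix}\right)$. With $\mathsf N(r)=\operatorname{diag}(a_1,a_2)-(1-r)\mathsf G$, these equations become $\mathsf N(0)\bar u=0$ and $\mathsf N(r)Z_r=\varsigma\mathsf G$. Put $b_i=a_i-3(1-r)\ge3r$, so that $\det\mathsf N(r)=b_1b_2+(1-r)^2\ge\frac9{10}$. Thus $\bar u=0$. Taking norms in the equations for $u$ gives $a_i\le4(1+\varsigma)$. For $\varsigma\le1$ we conclude that $|Z_r|\le c\varsigma$ with an absolute constant $c$. This contradicts $\|u_i\|=1$ when $\varsigma$ is small. So, in the Brownian filtration, the game has no equilibrium for small $\varsigma$.
\end{example}

\section{Application: A network LQ game}\label{sec:application}

We return to the model of \cite[Section 6]{GuoLiZhang2025} and \cite[Section 5]{HaoShi2026}. The states are scalar, $d_W=N$, and
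\[
dX_{i,s}=(a_i(s)X_{i,s}+u_{i,s})\,ds+\sigma_i(s)\,dW^i_s,\qquad X_{i,0}=x_i,
\]
\[
J_i(u)=\E\bigg[\int_0^T\Big(u_i^2+\frac1N\sum_jq_{ij}(X_i-X_j)^2\Big)ds+\gamma_i(X_{i,T}-d_i)^2\bigg].
\]
The functions $a_i,\sigma_i$ are continuous, and we set $q_{ii}=0$. Those papers assume $q_{ij},\gamma_i\ge0$ and take $L$ large enough for their feedback to be admissible. They obtain an $\alpha_N$-Nash equilibrium with $\alpha_N\le CN^{-1}\max_i\sum_j|q_{ij}-q_{ji}|$. Let $q=(q_{ij})$ and $c_0=T^2\exp(2T\max_i\sup_s|a_i(s)|)$.

\begin{mypro}\label{pro:network}
The following statements hold for every $L>0$.
\begin{itemize}
\item[(i)] For arbitrary real $q_{ij},\gamma_i$, and arbitrary action sets as in Assumption~\ref{ass:data},
\[
\Gap\le\frac{c_0L^2}N\|q-q^\top\|.
\]
\item[(ii)] If $q_{ij}\ge0$ and $\gamma_i\ge0$ for all $i,j$, the energy-constrained game has a unique Nash equilibrium, and it has the form \eqref{eq:feedback}.
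\item[(iii)] If $\sum_jq_{ij}\ge0$, $\gamma_i\ge0$ and $\sigma_i$ has no zero on $[0,T]$ for every $i$, the energy-constrained game has a Nash equilibrium of the form \eqref{eq:feedback}. Individual weights $q_{ij}$ may be negative.
\end{itemize}
\end{mypro}

\begin{proof}
Let $\mathcal V_iu_i=Y_i$ solve $\dot Y_i=a_iY_i+u_i$ with $Y_{i,0}=0$. Then $\|\mathcal V_i\|^2\le c_0$. Direct differentiation gives $M_{ij}=-\frac2Nq_{ij}\mathcal V_i^*\mathcal V_j$ for $i\ne j$, and
\begin{equation}\label{eq:network}
\ip{(Mu)_i}{u_i}=2\|u_i\|^2+\frac2N\sum_jq_{ij}\ip{Y_i-Y_j}{Y_i}+2\gamma_i\E|Y_{i,T}|^2.
\end{equation}
With $\mathcal V=\operatorname{diag}(\mathcal V_i)$, we have $\Delta=\frac2N\mathcal V^*(q^\top-q)\mathcal V$. Theorem~\ref{thm:gap} gives (i).

For (ii), put $\eta=N/c_0$. The matrix $\operatorname{diag}(\eta+\sum_jq_{ij})-q$ is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. By the Neumann series, its inverse is nonnegative with positive diagonal. The column sums $\pi_j$ of the inverse are therefore positive, and they satisfy
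\[
\pi_j\Big(\eta+\sum_iq_{ji}\Big)-\sum_i\pi_iq_{ij}=1.
\]
Since $2\ip{Y_i-Y_j}{Y_i}\ge\|Y_i\|^2-\|Y_j\|^2$, it follows that
\[
\frac2N\sum_{i,j}\pi_iq_{ij}\ip{Y_i-Y_j}{Y_i}\ge\frac1N\sum_j(1-\eta\pi_j)\|Y_j\|^2\ge-\sum_j\pi_j\|u_j\|^2.
\]
By \eqref{eq:network}, Assumption~\ref{ass:monotone} holds with $\delta=\min_i\pi_i$, and Theorem~\ref{thm:exact} applies.

For (iii), setting $u_{-i}=0$ in \eqref{eq:network} shows that $M_{ii}\ge2I$. Moreover $D^h=0$, $H=\operatorname{diag}(2+\lambda_i)$, and the diffusion is uniformly elliptic. Thus Assumption~\ref{ass:noise} holds, and Theorem~\ref{thm:exact} applies again.
\end{proof}

\begin{Remark}
Let $N\equiv3\pmod 4$ be prime. Put $q_{ij}=1$ if $j-i$ is a nonzero square modulo $N$, and $q_{ij}=0$ otherwise. For this Paley tournament, every row sum of $(|q_{ij}-q_{ji}|)$ equals $N-1$, so the earlier bound on $\alpha_N$ does not tend to zero. On the other hand, $(q-q^\top)(q-q^\top)^\top=NI-\mathbf 1\mathbf 1^\top$. Part (i) gives $\Gap\le c_0L^2/\sqrt N$, even with action constraints and nonconvex terminal costs.
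\end{Remark}

\section{Concluding remarks}

For stochastic LQ games with controls of norm at most $L$, we bounded the open-loop Nash gap by $\frac12L^2\|\Delta\|$, with an optimal constant. For energy-constrained games, the exact worst case is $\frac12L^2\min\{\mu,\|\Delta\|\}$. Under Assumption~\ref{ass:monotone} or Assumption~\ref{ass:noise}, such games have exact equilibria, described by a Riccati system and $N$ multipliers.

Several questions remain. Our proof of Theorem~\ref{thm:convex} does not cover pointwise action constraints. We also do not know how efficiently the weights in Theorem~\ref{thm:gap} or the multipliers in Theorem~\ref{thm:exact} can be found. Finally, the line integral in \eqref{eq:Phiw} makes sense for nonlinear and closed-loop games, and it would be useful to know which bounds it gives there.

\end{document}
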